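# The Logarithmic Law of the Alignment Game: How Fast Control Shifts Under Recursive Curation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model owner and the public take turns curating the training data of a generative model, how much can one side impose on the other, and how quickly? We answer this for the two-stage Bradley–Terry (BT) loop of Falahati et al. (2025). In $t$ rounds, an arbitrary adaptive Owner can push the loss of a sincere Public to at most a quantile of the base model plus $\kappa\log t+O(1)$, where $\kappa$ is an explicit function of the pool sizes. The bound holds on every content space, and a greedy Owner attains it when the base model has no gaps. Accumulating data slows the law to order $\log\log t$, and training on $N$ samples per round freezes it at $\kappa\log\log N$. When both curators are sincere and their preferences are strong, the model first settles on an ordinal bargain that favors the first mover. It then follows an explicit differential equation along the Pareto frontier in logarithmic time. Finally, we prove that this protection is incompatible with diversity: a small admixture of real data cuts the time needed for a takeover from exponential to nearly linear.

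## 1 Introduction

Generative models are increasingly trained on their predecessors' outputs, after those outputs have been filtered by developers and by users. Falahati et al. (2025) formalized this as the *Alignment Game*, in which an **Owner** and a **Public** alternately select from pools of samples. They asked who controls the model when the two disagree. Their answer was that the Owner wins because it moves first, and that neither side gains by misreporting.

Control turns out to depend on the horizon. Moving first improves the starting position by a shift in quantile. Selecting more sharply than the other side gives a continuing advantage. That advantage accrues very slowly, because content that the Owner will want later is being suppressed by the Public now. Our question is: *what is the exact exchange rate between rounds of retraining and control over the model?*

For pairwise comparisons the answer is simple. Up to an additive constant, the loss that the Owner can impose on the Public is

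$$\text{the 61.8th percentile of the loss under the base model}\;+\;\log t .$$

We make three contributions:

1. We prove this law for all pool sizes, with matching bounds under data replacement, data accumulation and finite sampling (Theorems 1–3).
2. We determine the trajectory under two sincere curators and the value of the game to a strategic Owner (Theorems 4 and 6). These results contradict the first-mover and strategyproofness theorems of Falahati et al. (2025).
3. We prove that a loop trained mostly on curated data cannot both preserve coverage and resist a takeover (Theorem 5).

## 2 Related Work

Ferbach et al. (2024) showed that retraining under one BT curator maximizes that curator's reward. Zhao, Fu and Pham (2025) treat heterogeneous curators, Wei et al. (2026) treat co-evolving preferences, and Falahati et al. (2026) show that mixing rewards within a round can preserve diversity. Real data (Bertrand et al. 2024) and accumulation (Gerstgrasser et al. 2024) are the standard remedies for collapse. The closest adversarial analysis is by Wei and Zhang (2025), who mix malicious users into a single stage and bound the change in reward by covariances. To our knowledge, no earlier work determines the rate at which one curator can overrule another.

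With noiseless curators, the loop is backward induction on a random game tree. Our threshold $\xi$ is that of Pearl (1980), which rests on the amplification argument of Moore and Shannon (1956). Arieli and Babichenko (2016) proved that the general-sum recursion on binary trees concentrates at a Pareto-efficient point. Our Lemma 4 is their argument with general pool sizes. Angel, Ray and Spinka (2026) add noise to the payoffs of Pearl's game. Here the noise is in the choices, and everything after the initial bargain is caused by it. Tracking a concentrated distribution through its log-density is an idea from adaptive dynamics (Diekmann et al. 2005).

## 3 Problem Definition

### 3.1 Model Components

Let $\mathcal X$ be a measurable space with base model $p_0$, measurable rewards $r_O,r_P$, and pool sizes $K,M\ge2$. The Public's **loss** is $\ell=-r_P$.

> **Curation loop.** In round $t=0,1,\dots$:
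>
> 1. **Owner curation.** The Owner selects one of $K$ independent draws from $p_t$. The selection has law $\tilde p_t$.
> 2. **Public curation.** The Public selects one of $M$ independent draws from $\tilde p_t$, with probability proportional to $e^{r_P}$. The selection has law $\hat p_t$.
> 3. **Model update.** $p_{t+1}=(1-\gamma_t)p_t+\gamma_t\hat p_t$.

Under **replacement**, $\gamma_t=1$. Under **accumulation**, $\gamma_t=1/(n_0+t+1)$, where the initial dataset has the size of $n_0\ge1$ batches. The *effective time* is $\tau_t=1+\sum_{j<t}\gamma_j$, which equals $t+1$ in the first case and $\log t+O(1)$ in the second.

### 3.2 Curator Behavior

The Public is always sincere. The Owner may use any randomized selection rule and may change it every round with full knowledge of the past. The **sincere** Owner uses BT selection with reward $r_O$. The **greedy** Owner selects the draw with the largest $\ell$.

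### 3.3 Assumptions

Rewards are fixed, and training is exact except in Theorem 3. Read literally, the idealized update of Falahati et al. (2025) omits the Public's selection. We feed that selection into the next round, as their dataset step does.

The lower bounds need content at every level of loss.

**Definition 1.** Let $B\ge1$ and $a+1\le a^*\le\infty$. The base model is *$B$-rich on $[a,a^*]$* if

$$p_0(y<\ell\le y+\eta)\ge \exp\!\big(-B(1+y-a)^2/\eta\big)$$

whenever $a\le y<y+\eta\le a^*$ and $\eta\le1$.

A Gaussian loss qualifies. So does any loss with a density bounded below on $[a,a^*]$.

### 3.4 Two Constants

The **threshold** $\xi$ is the unique fixed point in $(0,1)$ of $g(x)=(1-(1-x)^K)^M$.

For the second constant, set

$$h(d)=\frac{M}{1+(M-1)e^d},\qquad L(d)=\Lambda(Kh(d)),$$

where $\Lambda(z)=\log z$ under replacement and $\Lambda(z)=z-1$ under accumulation. The function $L$ is Lipschitz and strictly decreasing, positive at $0$ and eventually negative. The **rate** $\kappa>0$ is the unique solution of

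$$\int_0^\infty e^{-z}L(\kappa z)\,dz=0. \tag{1}$$

We also write

$$\sigma_n(d)=\frac{(n-1)e^d}{1+(n-1)e^d},\qquad w_n(v)=\int_0^\infty e^{-z}\sigma_n(vz)\,dz .$$

The function $w_n$ increases smoothly from $0$ to $1$, and $w_n(0)=1-1/n$. Under replacement, integration by parts turns (1) into

$$\kappa\, w_M(\kappa)=\log K,\qquad\text{so that}\qquad \log K<\kappa<\tfrac{M}{M-1}\log K. \tag{2}$$

For $K=M=2$, this gives $\xi=(3-\sqrt5)/2\approx0.382$ and $\kappa=1$.

## 4 Theoretical Results

All proofs are in the Appendix.

### 4.1 A Strategic Owner: The Logarithmic Law

In Theorems 1 and 2, either update regime is allowed. The constants $C,c>0$ depend only on $K$, $M$, $\varepsilon$ and $n_0$, where $\varepsilon>0$.

**Theorem 1 (Speed limit).** *If $p_0(\ell>a)\le\xi-\varepsilon$, then for every Owner and every $t$,*

$$p_t\big(\ell>a+\kappa\log\tau_t+C\big)\le Ce^{-c\tau_t}.$$

**Theorem 2 (The limit is attained).** *If $p_0(\ell>a)\ge\xi+\varepsilon$ and $p_0$ is $B$-rich on $[a,a^*]$, then for the greedy Owner and every $t$,*

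$$p_t\big(\ell\le\min\{a+\kappa\log(\tau_t/B^5),\,a^*\}-C\big)\le Ce^{-c\tau_t}.$$

For a rich base model, the greedy Owner is therefore optimal up to an additive constant. Imposing an extra loss $\Delta$ takes $\Theta(e^{\Delta/\kappa})$ rounds under replacement, and doubly exponentially many under accumulation. By (2), enlarging the Public's pool improves the replacement rate by less than a factor of two.

Equation (1) has a simple reading. When the model sits at loss $m$, rare content at loss $m+d$ gains a factor $K$ from the Owner and a factor $h(d)$ from the Public. The model can reach that content only when its recent gains have repaid its earlier suppression. Along the path $m=\kappa\log\tau$, this balance is exactly (1).

**Remark 1.** Successive selections with pool sizes $K_1,\dots,K_r$ form a single selection from $K_1\cdots K_r$ draws. Under replacement, Theorem 1 therefore protects each sincere curator in a loop with any number of curators, even if all the others collude. It applies from the round that starts just after that curator's first turn.

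### 4.2 Finite Samples: A Permanent Limit

Now use replacement, and let $p_{t+1}$ be the empirical distribution of $N$ independent draws from $\hat p_t$.

**Theorem 3.** *Fix $\zeta>0$. There is a constant $C=C(K,M,\varepsilon,\zeta,B)$ such that, for all large $N$, each of the following holds with probability at least $1-\zeta$.*

*(a) Under the hypothesis of Theorem 1 and for any given Owner, $p_t(\ell>a+\kappa\log\log N+C)=0$ for all $t\ge C\log N$.*

*(b) Under the hypotheses of Theorem 2 with $a^*=\infty$ and for the greedy Owner, $p_t(\ell\le a+\kappa\log\log N-C)=0$ for all $t\ge C\log N$.*

With finite data, the content that the Owner would need later goes extinct before it can be used.

### 4.3 Sincere Curators: A Bargain, Then a Creep

We return to exact replacement. Let $r_O=\beta u_O$ and $r_P=\beta u_P$, where the utilities are bounded and $\beta$ is large. Put $\bar\ell=-u_P$, and describe the Pareto frontier by

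$$f(y)=\sup\{u_O(x):\bar\ell(x)\le y\}.$$

**Assumption F.** On an open interval $J$, the function $f$ is $C^2$ with $f'>0$. Locally uniformly in $y\in J$, there are $c_0,D_0>0$ such that for small $\eta$,

$$p_0\big(|\bar\ell-y|\le\eta,\ |u_O-f(y)|\le\eta\big)\ge c_0\eta^{D_0}.$$

For example, take quadratic utilities with distinct peaks in a convex body, and a base density bounded below.

Let $p_t^\circ$ be the *noiseless* loop, in which each curator takes its favorite draw and breaks ties uniformly. Define

$$q=\inf\{y:p_0(\bar\ell>y)<\xi\},\qquad y_0=\inf\{y:p^\circ_t(\bar\ell>y)<\xi\text{ for some }t\}.$$

We call $y_0$ the **ordinal bargain**. It depends only on $p_0$, the pool sizes and the two rankings. Always $y_0\le q$, with equality when the rankings are exactly opposed.

For $\lambda>0$, let $v(\lambda)$ be the solution of

$$w_M(v)=\lambda\,w_K(-\lambda v). \tag{3}$$

The left side increases in $v$ from $0$ to $1$, and the right side decreases from $\lambda$ to $0$. So $v(\lambda)$ is unique and smooth. It has the sign of $\lambda-\lambda^*$, where $\lambda^*=\frac{1-1/M}{1-1/K}$.

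**Theorem 4 (Trajectory).** *Let both curators be sincere, let Assumption F hold, and suppose $y_0\in J$. Suppose that the solution of*

$$y'(s)=v\big(f'(y(s))\big),\qquad y(0)=y_0, \tag{4}$$

*stays in $J$ on $[0,s_{\max}]$. For every $\varepsilon>0$, all large $\beta$ and all $\beta^2\le t\le e^{\beta s_{\max}}$,*

$$p_t\big(|\bar\ell-y(s)|+|u_O-f(y(s))|>\varepsilon\big)\le e^{-\beta},\qquad s=\beta^{-1}\log t .$$

*If $y(s)$ converges to a point $y^*\in J$ with $f''(y^*)<0$, one may take $s_{\max}=\infty$.*

For $e^{o(\beta)}$ rounds the model stays at the ordinal bargain, where the order of play and the base model matter and the intensity of preferences does not. After that, intensity takes over.

Suppose $f''<0$ on $J$ and $f'$ takes the value $\lambda^*$. Then (4) converges to the maximizer on this arc of

$$(1-1/K)\,u_O+(1-1/M)\,u_P .$$

That point depends on neither the order of play nor the base model.

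### 4.4 An Impossibility Result: Coverage Against Resistance

Theorem 1 protects the Public because unpopular content becomes exponentially rare. Keeping such content alive removes the protection.

**Theorem 5.** *There are $\alpha_0,C>0$, depending only on $K$ and $M$, with the following property. Let $\ell>a$ everywhere, let $4\Delta$ be a positive integer, and let $0<\alpha\le\alpha_0$ and $0<\mu\le1$. Against the greedy Owner, no model update satisfies all three of:*

1. ***Fidelity:*** *$p_{t+1}=(1-\alpha)\hat p_t+\alpha\nu_t$ for some distributions $\nu_t$.*
2. ***Coverage:*** *$p_t\big(a+\frac k4<\ell\le a+\frac{k+1}4\big)\ge\mu$ for all $t$ and $k=1,\dots,4\Delta$.*
3. ***Resistance:*** *$p_t(\ell\le a+\Delta)>3\alpha$ for some $t\ge C\Delta\log\frac1{\alpha\mu}$.*

Mixing in real data means taking $\nu_t=p_0$. This gives Coverage whenever $p_0$ charges each band. If the band masses are at least inverse polynomial in $\Delta$, a fixed small $\alpha$ lets the Owner impose a loss $\Delta$ in $O(\Delta\log\Delta)$ rounds. Without the real data, it needs exponentially many.

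## 5 The Curation Mechanism as Social Choice

### 5.1 Strategic Voting: The Value of the Game

Consider the setting of Section 4.3, with an Owner who wants to maximize $u_O$ and need not be sincere.

**Theorem 6.** *Let Assumption F hold, let $s>0$, and suppose $[q,q+\kappa s]\subset J$. With $t=\lfloor e^{\beta s}\rfloor$,*

$$\lim_{\beta\to\infty}\ \sup_{\text{Owner strategies}}\ \mathbb E_{p_t}[u_O]=f(q+\kappa s).$$

*This value is approached arbitrarily closely by BT selection with a single fixed misreport of $u_O$. Whenever Theorem 4 applies on $[0,s]$, truthful reporting earns the strictly smaller amount $f(y(s))$.*

The Public thus holds a veto at the quantile $q$, and the veto erodes at rate $\kappa$ in logarithmic time. The Owner obtains its best outcome among those that the veto still permits.

### 5.2 Fairness: What Moving First Is Worth

Reversing the order replaces $g(x)$ by $1-(1-x^M)^K$, whose interior fixed point is $\xi^{1/M}>\xi$. Under replacement, equations (2) and (3) do not depend on the order. The order of play therefore sets the starting point, while the pool sizes and the slope of the frontier set the speed.

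## 6 A Worked Example

Let $p_0$ be uniform on $[0,1]$, with $K=M=2$, $u_O=-(1-x)^2$ and $u_P=-x^2$. Then $f(y)=-(1-\sqrt y)^2$ on $J=(0,1)$, and Theorem 4 applies with $s_{\max}=\infty$.

For large $\beta$, the model first concentrates near $x=0.618$. It would be $0.382$ if the Public moved first. Over exponentially many rounds it moves to $x=1/2$, and it stays near there forever. If the Owner reports $2u_O$, the model ends near $x=2/3$, which the Owner prefers.

Theorem 3 of Falahati et al. (2025) predicts $x=1$, and their Theorem 5 rules out a profitable misreport. Both statements therefore fail for the loop of Section 3.

## 7 Conclusion

The loss that an Owner can impose beyond the base-model quantile is as follows.

| Training data | Additional loss |
|---|---|
| Replacement | $\kappa\log t+O(1)$ |
| Accumulation (with its own $\kappa$) | $\kappa\log\log t+O(1)$ |
| Replacement with $N$ samples, $t\to\infty$ | $\kappa\log\log N+O(1)$ |
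| Small mixture with coverage $\mu$ | at least of order $t/\log\frac1{\alpha\mu}$, within the covered range |

**Implications for AI alignment.** An early compromise can persist for exponentially many rounds without being an equilibrium, so observed stability says little about the limit. The two standard remedies for collapse also affect power in opposite ways. Accumulation slows a takeover, while a small stream of real data accelerates it.

**Limitations and Future Work.** The Public is a single BT chooser, and the learner does not generalize to unseen content. Theorem 4 is asymptotic in $\beta$, uses replacement, and does not cover bargains at an endpoint of the frontier. We ran no experiments. The trajectory for three or more sincere curators remains open.

## Appendix: Proofs

Write $S_t(y)=p_t(\ell>y)$ and $F_t=1-S_t$, with tildes and hats for the intermediate laws. Put $\delta=1/(2M)$. Constants $C,c>0$ may change from line to line.

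Any selection $p'$ from $n$ independent draws of $p$ satisfies

$$p(A)^n\le p'(A)\le1-(1-p(A))^n\le n\,p(A). \tag{5}$$

The Public multiplies the mass at loss $y$ by

$$H_t(y)=M\,\mathbb E\Big[\Big(1+\sum_{k<M}e^{y-Y_k}\Big)^{-1}\Big],$$

where the $Y_k$ are independent losses drawn from $\tilde p_t$. This function is decreasing and at most $M$. Also, $h(d)\ge e^{-d}$ for $d\ge0$.

For $0<G\le KM$, both regimes satisfy

$$\log(1-\gamma_j+\gamma_jG)=\gamma_j\Lambda(G)-e_j,\qquad 0\le e_j\le\bar e_j,\qquad \sum_j\bar e_j\le C. \tag{6}$$

Here $\bar e_j=0$ under replacement and $\bar e_j=C\gamma_j^2$ under accumulation.

### A.1 Three Lemmas

**Lemma 1.**

*(a) The map $g$ has a unique interior fixed point $\xi$, and $g'(\xi)>1$. Let $x_{t+1}=(1-\gamma_t)x_t+\gamma_tg(x_t)$. If $x_0=\xi-\varepsilon$, then $x_t\le Ce^{-c\tau_t}$. If $x_0=\xi+\varepsilon$, then $x_t$ increases and $1-x_t\le Ce^{-c\tau_t}$.*

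*(b) For the greedy Owner, $\hat S_t(y)\ge g(S_t(y))$.*

*(c) For the greedy Owner, $F_t(y)\le\delta$ implies $\hat F_t(y)\le F_t(y)/2$. Hence $F_{t'}(y)\le\delta e^{-(\tau_{t'}-\tau_t)/2}$ for all $t'\ge t$.*

*Proof.* In logit coordinates, $x\mapsto x^n$ has derivative $n(1-x)/(1-x^n)>1$. By symmetry, so does $x\mapsto1-(1-x)^n$, and hence so does $g$. Together with $g'(0)=g'(1)=0$, this gives the claims about $\xi$. It also gives $g(x)\le(1-c)x$ on $[0,\xi-\varepsilon]$ and $1-g(x)\le(1-c)(1-x)$ on $[\xi+\varepsilon,1]$, which proves (a). Parts (b) and (c) follow from $\tilde F_t=F_t^K$ and (5). ∎

**Lemma 2.**

*(a) For any Owner, $H_t(y)\le h(y-m)+KM^2S_t(m)$ for all $y$ and $m$.*

*(b) For the greedy Owner, let $b\le y<y'$ and $I=\{y<\ell\le y'\}$. If $F_t(b)\le\epsilon$ and $F_t(y)\ge\delta$, then*

$$\hat p_t(I)\ge(1-C\epsilon)\,K\,h(y'-b)\,\frac{\hat F_t(y)}{F_t(y)}\,p_t(I).$$

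*Proof.* (a) All the $Y_k$ are at most $m$, except with probability at most $KMS_t(m)$.

(b) We may assume $\epsilon\le\delta$. The Owner's step gives

$$\tilde p_t(I)=F_t(y')^K-F_t(y)^K\ge K\,\frac{\tilde F_t(y)}{F_t(y)}\,p_t(I).$$

Let $E$ be the event that all $Y_k>b$, so that $\Pr(E^c)\le M\epsilon$. On $E$, we have $Z:=\sum_ke^{b-Y_k}\le M-1$. Put $H^*=M\,\mathbb E[\mathbf 1_E/(1+Z)]$, so that $H^*\ge\Pr(E)\ge1/2$.

For $d\ge0$, the ratio $(1+Z)/(1+e^dZ)$ decreases in $Z$, so it is at least $h(d)$ on $E$. Thus $H_t(y')\ge h(y'-b)H^*$. On the other hand, since $\tilde F_t(y)\ge\delta^K$,

$$\hat F_t(y)\le M\epsilon+H_t(b)\tilde F_t(y)\le M\epsilon+(H^*+M^2\epsilon)\tilde F_t(y)\le(1+C\epsilon)H^*\tilde F_t(y).$$

Combine these bounds with $\hat p_t(I)\ge H_t(y')\tilde p_t(I)$. ∎

Define two increasing functions on $[1,\infty)$:

$$m_+(\tau)=\kappa(\log\tau-\tau^{-1/4}),\qquad m_-(\tau)=\kappa(\log\tau+\tau^{-1/4}).$$

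For a given $t$, write $T=\tau_t$ and $W=\{j<t:\tau_j\ge\sqrt T\}$.

**Lemma 3.** *For large $T$ and $i\in\{0,1\}$,*

$$\sum_{j\in W}\gamma_jL\big(m_+(T)-m_+(\tau_j)+i\big)\le-cT^{3/4}-ciT,$$

$$\sum_{j\in W}\gamma_jL\big(m_-(T)-m_-(\tau_j)\big)\ge cT^{3/4}.$$

*Proof.* The function $\tau\mapsto L(\kappa\log(T/\tau))$ is monotone and $O(1+\log(T/\tau))$. Its integral over $[0,T]$ is zero by (1). The points $\tau_j$ have spacing $\gamma_j\le1$, so

$$\sum_{j\in W}\gamma_jL(\kappa\log(T/\tau_j))=O(\sqrt T\log T).$$

The arguments in the lemma differ from $\kappa\log(T/\tau_j)$ by $\kappa(\tau_j^{-1/4}-T^{-1/4})+i$ in the first sum, and by $-\kappa(\tau_j^{-1/4}-T^{-1/4})$ in the second. Since $L$ decreases, every term moves in the claimed direction.

The indices with $\tau_j\in[T/4,T/2]$ have total weight at least $T/5$. For them the shift has size at least $cT^{-1/4}+i$, and the arguments lie in a fixed compact set, on which $L'\le-c$. ∎

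### A.2 Proof of Theorem 1

We find constants $T_0$ and $a'-a$ such that

$$S_j\big(a'+m_+(\tau_j)\big)\le\tau_j^{-\kappa-2}\qquad\text{whenever }\tau_j\ge\sqrt{T_0}. \tag{7}$$

*Inductive step.* Let $T=\tau_t>T_0$ and assume (7) for $j<t$. For $i\in\{0,1\}$, put

$$y=a'+m_+(T)+i,\qquad d_j=m_+(T)-m_+(\tau_j)+i .$$

For $j\in W$, we have $h(d_j)\ge e^{-d_j}\ge cT^{-\kappa/2}$, while the right side of (7) is at most $T^{-\kappa/2-1}$. So Lemma 2(a) gives $H_j(y)\le(1+C/T)h(d_j)$. By (5),

$$\hat S_j(y)\le(1+C/T)\,K\,h(d_j)\,S_j(y)\qquad(j\in W). \tag{8}$$

Bound $S_j(y)$ by $1$ at the first index of $W$ and iterate. By (6) and Lemma 3,

$$S_t(y)\le\exp\big(C-cT^{3/4}-ciT\big). \tag{9}$$

With $i=0$, this proves (7) at time $t$ once $T_0$ is large. The required size of $T_0$ does not depend on $a'$.

*Initial cases.* Let $D>0$. Either all $M$ of the Public's draws have loss above $y$, or each draw with loss above $y+D$ is selected with probability at most $e^{-D}$. Hence

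$$\hat S_j(y+D)\le g(S_j(y))+Me^{-D}.$$

Let $x_j$ be the sequence of Lemma 1(a) started at $\xi-\varepsilon$. Enlarge $T_0$ so that $x_j\le\frac13\tau_j^{-\kappa-2}$ whenever $\tau_j\ge\sqrt{T_0}$.

The map $g$ is increasing and Lipschitz, so $S_j(a+jD)\le x_j+C_je^{-D}$, uniformly over Owners and base models. Choose $D$ so that $S_j(a+jD)\le\frac23\tau_j^{-\kappa-2}$ for the finitely many $j$ with $\sqrt{T_0}\le\tau_j\le T_0$. Let $j_0$ be the largest such $j$, and take $a'=a+j_0D+\kappa$. Since $m_+\ge-\kappa$, this gives (7) for these $j$.

Now (9) with $i=1$ proves the theorem for $\tau_t>T_0$. Enlarging $C$ covers the remaining $t$. ∎

### A.3 Proof of Theorem 2

By Lemma 1(a,b), $S_j(a)\ge\xi$ for all $j$. There is also a constant $T_1$ such that $F_j(a)\le\delta$ whenever $\tau_j\ge T_1$. Let $T_0=C_0B^5$, with $C_0$ large, and set

$$b(\tau)=\min\big\{a^*-1,\ a+(m_-(\tau)-m_-(T_0))^+\big\}.$$

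The increments of $b$ are nonnegative and at most those of $m_-$. We claim that

$$F_t(b(\tau_t))\le\delta\qquad\text{whenever }\tau_t\ge T_1. \tag{10}$$

This holds for $\tau_t\le T_0$, where $b=a$. Let $T=\tau_t>T_0$ be the first failure. Put $y=b(T)$, $y'=y+T^{-1/2}$ and $I=\{y<\ell\le y'\}$. By Lemma 1(c), $F_j(y)>\delta$ for every $j\le t$. We show that this forces $p_t(I)>1$. Write

$$G_j=\hat p_j(I)/p_j(I),\qquad G'_j=\hat F_j(y)/F_j(y).$$

*Initial mass.* We have $y-a\le\kappa\log T$ and $B\le T^{1/5}$. Richness therefore gives $\log p_0(I)\ge-CT^{7/10}\log^2T$.

*Early rounds.* For every $j$,

$$G_j\ge K\delta^{K-1}H_j(y')\ge K\delta^{K-1}\xi^{M-1}h(y'-a)\ge T^{-C}.$$

Also $\log(1-\gamma+\gamma G)\ge\gamma\log G$ by concavity. So the rounds with $\tau_j<\sqrt T$ lower $\log p_j(I)$ by at most $C\sqrt T\log T$ in total.

*Late rounds.* For $j\in W$, let $j'$ be the last index with $\tau_{j'}\le\tau_j-2\log T$. For large $C_0$, we have $\tau_{j'}\ge\max\{T_1,\sqrt T/2\}$. Then (10) at time $j'$ and Lemma 1(c) give $F_j(b(\tau_{j'}))\le1/T$. Since $m_-'(\tau)\le\kappa/\tau$,

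$$y'-b(\tau_{j'})\le d_j:=m_-(T)-m_-(\tau_j)+CT^{-1/2}\log T.$$

Lemma 2(b) yields $G_j\ge A_jG_j'$, where $A_j=(1-C/T)Kh(d_j)$ is increasing in $j$ and lies in $(0,K]$. Now

$$\Lambda(A_jG'_j)=\Lambda(A_j)+\chi_j\Lambda(G'_j),$$

with $\chi_j=1$ under replacement and $\chi_j=A_j$ under accumulation.

Since $\delta<F_j(y)\le1$ throughout, (6) shows that all partial sums of $\gamma_j\Lambda(G'_j)$ are $O(1)$. The weights $\chi_j$ are monotone and bounded, so summation by parts gives $\sum_W\gamma_j\chi_j\Lambda(G'_j)=O(1)$. By Lemma 3 and the Lipschitz property of $L$,

$$\sum_{j\in W}\gamma_j\Lambda(A_j)\ge cT^{3/4}-C\sqrt T\log T .$$

Adding the three contributions and using (6),

$$\log p_t(I)\ge cT^{3/4}-CT^{7/10}\log^2T>0$$

when $C_0$ is large. This contradiction proves (10).

Finally, for large $\tau_t$, apply (10) at the last index $j$ with $\tau_j\le\tau_t/2$. Lemma 1(c) gives $F_t(b(\tau_j))\le e^{-\tau_t/4}$, and

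$$b(\tau_j)\ge\min\{a+\kappa\log(\tau_t/B^5),\,a^*\}-C.$$

Enlarging $C$ covers bounded $\tau_t$. ∎

### A.4 Proof of Theorem 3

(a) Let $\mathcal E_j$ be the event that (7) holds through time $j$. On $\mathcal E_j$, inequality (8) bounds the conditional expectation of $S_{j+1}(y)$. Iterating shows that the right side of (9) bounds $\mathbb E[S_t(y)\mathbf 1_{\mathcal E_{t-1}}]$.

By Markov's inequality, the probability that (7) first fails after $T_0$ is at most $\sum_{T>T_0}CT^{\kappa+2}e^{-cT^{3/4}}$. This is below $\zeta/2$ for large $T_0$. The finitely many initial cases were proved with slack. By Chebyshev's inequality they hold with probability $1-o(1)$ as $N\to\infty$, uniformly in the Owner.

Take $i=1$ and $t=\lceil C\log N\rceil$. A positive empirical mass is at least $1/N$, so

$$\Pr\big(S_t(y)>0,\ \mathcal E_{t-1}\big)\le CNe^{-ct}=o(1).$$

Here $y\le a+\kappa\log\log N+C$. A set of mass zero keeps mass zero, which proves (a).

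(b) The value $\hat F_t(y)$ is the expectation of

$$\frac{\sum_{k\le M}e^{-Y_k}\mathbf 1\{Y_k\le y\}}{\sum_{k\le M}e^{-Y_k}}.$$

In each coordinate, this expression takes values in $[0,1]$ and is monotone on each side of $y$, so its total variation is at most $3$. Hence the greedy round $F_t\mapsto\hat F_t$ is $3KM$-Lipschitz in the supremum norm.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) says that an empirical distribution function deviates by more than $\eta$ in this norm with probability at most $2e^{-2N\eta^2}$. Take $\eta=N^{-1/4}$ and $t_N=\lfloor\log N/(8\log(3KM))\rfloor$. With probability $1-o(1)$, the sampled and exact loops differ by at most $N^{-1/8}$ at time $t_N$. Theorem 2 then gives $F_{t_N}(y)=o(1)$ for $y=a+\kappa\log\log N-C$.

By Lemma 1(c), the process $2^jF_{t_N+j}(y)$, stopped when $F$ first exceeds $\delta$, is a nonnegative supermartingale. It is therefore ever stopped with probability $o(1)$. The probability that it is unstopped and positive at $j=\lceil2\log_2N\rceil$ is at most $N2^{-j}=o(1)$. ∎

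### A.5 Proof of Theorem 4

**Lemma 4** (after Arieli and Babichenko 2016). *If $y_0\in J$, the law of $(\bar\ell,u_O)$ under $p_t^\circ$ converges to the point mass at $(y_0,f(y_0))$.*

*Proof.* Let $z_0=\sup\{z:p_t^\circ(u_O\ge z)>\xi\text{ for some }t\}$. By (5),

$$p^\circ_{t+1}(\bar\ell>y)\le g\big(p_t^\circ(\bar\ell>y)\big),\qquad p^\circ_{t+1}(u_O\ge z)\ge g\big(p_t^\circ(u_O\ge z)\big).$$

Hence $p_t^\circ(\bar\ell\le y,\ u_O\ge z)\to1$ for all $y>y_0$ and $z<z_0$. In particular, $z_0\le f(y_0)$.

Suppose the inequality is strict. By Assumption F, some set $A=\{\bar\ell\le y,\ u_O\ge z\}$ with $y<y_0$ and $z>z_0$ has positive mass. For every $t$,

$$p_t^\circ(u_O<z)\ge1-\xi,\qquad \tilde p_t^\circ(\bar\ell>y)^M=p^\circ_{t+1}(\bar\ell>y)\ge\xi.$$

So each round multiplies the mass of $A$ by at least

$$K(1-\xi)^{K-1}\cdot M\xi^{(M-1)/M}=g'(\xi)>1,$$

which is impossible. Thus $z_0=f(y_0)$. The claim follows because $f$ is continuous and strictly increasing near $y_0$. ∎

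**Lemma 5.** *Let $y_+$ map $[0,s_{\max}]$ into a compact subset of $J$, where $s_{\max}\le\infty$. Suppose that $y_+'$ is bounded and Lipschitz, that $y_+(0)>y_0$, and that $y_+'\ge v(f'(y_+))+\epsilon$ for some $\epsilon>0$. Put $m_t=\beta y_+(\beta^{-1}\log t)$. For all large $\beta$,*

$$p_t(\ell>m_t)\le e^{-\beta^{3/2}}\qquad\text{for }\beta^2\le t\le e^{\beta s_{\max}}. \tag{11}$$

*Proof.* **Initial cases.** Choose $y_1\in(y_0,y_+(0))$ and $t_0$ with $p^\circ_{t_0}(\bar\ell>y_1)<\xi/2$. As $\beta\to\infty$, BT selection probabilities converge pointwise to the noiseless ones, so $p_{t_0}\to p^\circ_{t_0}$ in total variation.

Choose $s_0>0$ with $y_+(s)>y_1+\kappa s$ on $[0,s_0]$. Theorem 1, started at $t_0$ with $a=\beta y_1$, gives (11) for $\beta^2\le t\le e^{\beta s_0}$.

**Inductive step.** Let $t>e^{\beta s_0}$ and assume (11) at earlier times. Put

$$s=\beta^{-1}\log t,\qquad \nu=y_+'(s),\qquad \lambda=f'(y_+(s)),\qquad \rho(y)=\beta f(y/\beta).$$

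All $o(1)$ terms below refer to $\beta\to\infty$ and are uniform in $t$.

A BT curator with pool size $n$ multiplies the mass at reward $z$ by $H(z)=n\,\mathbb E\omega$. Here $\omega=(1+\sum_{k<n}e^{R_k-z})^{-1}$, and the $R_k$ are the rewards of the other draws. Thus

$$(\log H)'(z)=\frac{\mathbb E[\omega(1-\omega)]}{\mathbb E\omega}\in(0,1).$$

If all $R_k\le R$, then $1-\omega\le\sigma_n(R-z)$. If all $R_k\ge R$, the reverse inequality holds.

Let $H_{O,j}$ and $H_{P,j}$ be the two multipliers in round $j$, as functions of reward. Let $\Phi_O$ and $\Phi_P$ be the sums of their logarithms over $j<t$. Then

$$\log\frac{dp_t}{dp_0}=\Phi_O(r_O)+\Phi_P(r_P),$$

and both functions are increasing and $t$-Lipschitz. Define $\varphi(y)=\Phi_O(\rho(y))+\Phi_P(-y)$. We show that $\varphi$ decreases steeply on $[m_t-\eta,\ m_t+\sqrt\beta]$ for a small constant $\eta$.

Take $y$ in this interval and $\beta^2\le j<t$. By (11) and (5), all other draws in round $j$ have $\ell\le m_j$, and hence $r_O\le\rho(m_j)$, except with probability $Ce^{-\beta^{3/2}}$. Bounded utilities give $\omega\ge e^{-C\beta}$, so the exceptional event contributes $o(1)$ to each logarithmic derivative. Therefore

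$$(\log H_{O,j})'(\rho(y))\le\sigma_K\big(\rho(m_j)-\rho(y)\big)+o(1),$$

$$(\log H_{P,j})'(-y)\ge\sigma_M(y-m_j)-o(1).$$

Both $\sigma$ terms are monotone and Lipschitz in $y$. We may therefore replace $y$ by $m_t$ in both bounds at a cost of $C\eta$.

We also have $\rho'(y)=\lambda+o(1)$. For any fixed $\zeta>0$, uniformly over $\zeta t\le j<t$,

$$m_t-m_j=\nu\log(t/j)+o(1),\qquad \rho(m_t)-\rho(m_j)=\lambda\nu\log(t/j)+o(1).$$

The rounds with $j<\zeta t$, which include those with $j<\beta^2$, contribute at most $C\zeta t$ to $\varphi'$. Passing from sums to integrals and letting $\zeta\to0$,

$$\varphi'(y)/t\le\lambda w_K(-\lambda\nu)-w_M(\nu)+C\eta+o(1).$$

Since $\nu\ge v(\lambda)+\epsilon$, equation (3) and compactness show that the right side is at most some $-c<0$, once $\eta$ is fixed small enough.

Let $\varphi_0=\varphi(m_t-\eta)$. Content with $m_t<\ell\le m_t+\sqrt\beta$ has $r_O\le\rho(\ell)$, so its log-density is at most $\varphi_0-c\eta t$.

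Compare this with the content whose rewards $(r_O,r_P)$ are each within $c\eta/4$ of $(\rho(m_t-\eta),\,\eta-m_t)$. It has log-density at least $\varphi_0-c\eta t/2$. By Assumption F, it has base mass at least $c'\beta^{-D_0}$. Its mass under $p_t$ is at most one, so

$$p_t(m_t<\ell\le m_t+\sqrt\beta)\le C\beta^{D_0}e^{-c\eta t/2}.$$

For the remaining tail, restart Theorem 1 at time $j=t-\lceil\beta^2\rceil$ with $a=m_j=m_t+o(1)$. This gives $p_t(\ell>m_t+\sqrt\beta)\le Ce^{-c\beta^2}$. The two bounds together prove (11). ∎

The same proof applies with the curators exchanged, for the following reasons.

- The formula for $dp_t/dp_0$ does not depend on their order.
- The frontier becomes $z\mapsto-f^{-1}(-z)$, with slope $1/\lambda$. Equation (3) is invariant under $(K,M,\lambda,v)\mapsto(M,K,1/\lambda,-\lambda v)$.
- Lemma 4 supplies the initial cases.
- Theorem 1 is applied to the sequence $(\tilde p_t)$. By (5), passing between the two sequences costs only a constant factor.

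So if $y_-$ has the same regularity, with $y_-(0)<y_0$ and $y_-'\le v(f'(y_-))-\epsilon$, then $p_t\big(u_O<f(y_-(s))\big)\le e^{-\beta^{3/2}}$ over the same range of $t$.

Now let $y_\pm$ solve $y_\pm'=v(f'(y_\pm))\pm\epsilon$ with $y_\pm(0)=y_0\pm\epsilon$. As $\epsilon\to0$, both converge to $y$ uniformly on compact time intervals.

In the case $s_{\max}=\infty$, the function $v\circ f'$ changes sign from positive to negative at $y^*$. Each small interval around $y^*$ is therefore forward invariant for $y_\pm$ when $\epsilon$ is small, and the convergence is uniform on $[0,\infty)$.

Outside a set of mass $2e^{-\beta^{3/2}}$, we have $\bar\ell\le y_+(s)$ and $u_O\ge f(y_-(s))$. Since $u_O\le f(\bar\ell)$, these confine $(\bar\ell,u_O)$ to $[y_-,y_+]\times[f(y_-),f(y_+)]$. Theorem 4 follows. ∎

### A.6 Proof of Theorem 5

Assume Fidelity and Coverage, and take $\alpha_0\le\delta/3$. If $F_t(y)\le\delta$, then $F_{t+1}(y)\le F_t(y)/2+\alpha$. So $F(y)$ falls to at most $3\alpha$ within $\lceil\log_2(1/\alpha)\rceil$ rounds and stays there.

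Suppose that $F_t(b)\le3\alpha$ from some time on, where $b=a+(k-1)/4$ and $1\le k\le4\Delta$. For $k=1$, this holds from time $0$. Put $y=b+\frac14$, $I=\{y<\ell\le b+\frac12\}$ and $R_t=p_t(I)/F_t(y)$.

As long as $F_t(y)$ and $F_{t+1}(y)$ both exceed $\delta$, we have

$$(1-\alpha)\hat F_t(y)\ge F_{t+1}(y)-\alpha\ge(1-\alpha/\delta)F_{t+1}(y).$$

Since $p_{t+1}(I)\ge(1-\alpha)\hat p_t(I)$, Lemma 2(b) gives

$$R_{t+1}\ge(1-C\alpha)Kh(\tfrac12)R_t\ge(1-C\alpha)\,2e^{-1/2}R_t\ge1.1\,R_t$$

for small $\alpha_0$. The ratio starts at $\mu$ or more and cannot exceed $1/\delta$ during this phase. So after $C\log\frac1{\alpha\mu}$ further rounds, $F_t(y)\le3\alpha$ permanently. Induction on $k$ contradicts Resistance. ∎

### A.7 Proof of Theorem 6

For $v>0$,

$$\lambda v\,w_K(-\lambda v)=\int_0^\infty e^{-z/(\lambda v)}\sigma_K(-z)\,dz .$$

As $\lambda\to\infty$, this increases strictly to $\int_0^\infty\sigma_K(-z)\,dz=\log K$. Comparing (3) with (2) shows that $v(\lambda)<\kappa$ for every $\lambda$, and that $v(\lambda)\to\kappa$. Since $y_0\le q$, truthful reporting gives $y(s)<q+\kappa s$.

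*Upper bound.* For any $y>q$, we have $p_0(\bar\ell>y)<\xi$. Theorem 1 with $a=\beta y$ bounds the limit superior by $f(y+\kappa s)$. Let $y\downarrow q$.

*Lower bound.* For small $\epsilon$ and large $\theta$, let the Owner report

$$u'=\theta\big(\bar\ell-\epsilon\,(f(\bar\ell)-u_O)\big).$$

Then $\theta(\bar\ell-C\epsilon)\le u'\le\theta\bar\ell$. The reported frontier on $J$ is the line $y\mapsto\theta y$, and it inherits Assumption F.

Let $y_0'\le q$ be the ordinal bargain for the reported utilities. Every subinterval of $J$ has positive mass, so $p_0(\bar\ell>y)>\xi$ for each $y<q$. Hence $p_0(u'\ge\theta(y-C\epsilon))>\xi$. In the noiseless loop this mass tends to one, and therefore so does the mass of $\{\bar\ell\ge y-C\epsilon\}$. It follows that $y_0'\ge q-C\epsilon$.

For small $\epsilon$ and large $\theta$, the path from $y_0'$ to $y_1=y_0'+v(\theta)s$ lies in $J$. By Theorem 4, $(\bar\ell,u')\to(y_1,\theta y_1)$ in probability under $p_t$. By the definition of $u'$, this forces $u_O\to f(y_1)$. Let $\epsilon\to0$ and $\theta\to\infty$. ∎
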